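\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Hl}{\mathcal{H}_{lin}}
\newcommand{\lu}{l_{\alpha,usq}}

\title{When Is Cost Sensitive Least Squares Robust to Symmetric Label Noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
The main theorem of Tripathi and Hemachandra (PAKDD 2019) asserts that
regularized minimization of the $\alpha$-weighted $\gamma$-uneven margin squared
loss over linear classifiers is robust to symmetric label noise. We cannot give a
simpler proof of this theorem at full strength, because it is false. We give a
counter-example, locate the faulty step, and determine exactly what remains true.
For any noise rate in $(0,\frac12)$, regularization parameter $\lambda>0$ and
weight bound $W\in(0,\infty]$, robustness holds on all distributions if and only
if $\alpha=\frac12$, $\gamma=1$ and $8\lambda W^2\ge1$. For unbounded weights the
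positive part follows from one substitution, with no normal equations and no
matrix inverse. The same substitution proves, for all $\alpha$ and $\gamma$, the
statement that the original calculation does establish.
\end{abstract}

\section{Introduction}

We study binary classification when the two kinds of error have different costs
and each training label is flipped with the same unknown probability $\rho$. A
learning scheme is robust if training on the corrupted distribution gives the same
clean cost as training on the clean one. Theorem~1 of Tripathi and Hemachandra
\cite{TH} claims this property for linear classifiers learnt from a regularized,
weighted, uneven margin squared loss $\lu$. The claim splits into three cases.

In \textit{case 1}, the costs differ: $\alpha\ne\frac12$. Noise pulls the in-class
probability towards $\frac12$ and can carry it across the threshold $\alpha$. A
constant classifier already detects this, and the claim is false.

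In \textit{case 2}, the costs agree but the margins do not: $\alpha=\frac12$ and
$\gamma\ne1$. The quadratic term of the loss depends on the label, so noise
changes it and moves the decision boundary. The claim is false again.

In \textit{case 3}, $\alpha=\frac12$ and $\gamma=1$, and the loss is half the
ordinary squared loss. Noise only rescales the unconstrained minimizer. The claim
is true provided the bound on the weights is not too small.

\medskip\noindent\textbf{Contributions}
\begin{itemize}
\item[$\bullet$] Refute Theorem~1 of \cite{TH} and identify the error in its proof.
\item[$\bullet$] Characterize the parameters for which its conclusion holds
(Theorem~\ref{thm:main}).
\item[$\bullet$] Replace the matrix calculation of \cite{TH} by a one line scaling
identity, valid on every class of classifiers closed under positive scaling
(Proposition~\ref{prop:scale}).
\item[$\bullet$] Show that the performance bound of \cite{TH} also fails, and that
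case~1 cannot be repaired by another cost sensitive scheme that ignores $\rho$.
\end{itemize}

\noindent\textbf{Related work}
Case~3 with unbounded weights is known. Manwani and Sastry \cite[Theorem~2]{MS}
proved it without regularization, and van Rooyen, Menon and Williamson
\cite[Section~6.4]{RMW} with a ridge penalty. These are the simplest earlier proofs
we know, and both use the matrix formula for the least squares solution. Our proof
never finds the minimizer. It rests on the same fact as theirs, that noise
multiplies the term linear in the label by $1-2\rho$ and leaves the rest alone.
Patrini et al.\ \cite{PNNC} develop this idea for a wider family of losses. The
earlier proofs are already short, so the simplification is modest.

The loss $\lu$ is due to Scott \cite{Scott}. The shift of the decision threshold
behind case~1 is well known \cite{NDRT,MROW}, and \cite{TH} itself uses it against
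unrestricted classifiers. Long and Servedio \cite{LS} used separable distributions
to disprove robustness of convex potentials, a family that excludes $\lu$. Bakshi
and Maity \cite{BM} show that Bayes classifiers are generally not identifiable under
unknown class dependent noise; Proposition~\ref{prop:imp} is an elementary argument
of that kind. We know of no earlier correction of \cite[Theorem~1]{TH} and no
earlier statement of the characterization.

\medskip\noindent\textbf{Organization}
Section~\ref{sec:back} fixes the definitions. Section~\ref{sec:neg} contains the
counter-examples, and Section~\ref{sec:pos} the corrected theorem.
Section~\ref{sec:imp} treats arbitrary schemes, and Section~\ref{sec:disc}
concludes. All proofs are in the Supplementary Material, and none relies on a cited
result.

\medskip\noindent\textbf{Notations}
The pair $(X,Y)\in\mathbb{R}^n\times\{-1,1\}$ has law $D$, with
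$E\|X\|_2^2<\infty$. The label $\tilde Y$ equals $-Y$ with probability
$\rho\in(0,\frac12)$ and $Y$ otherwise, the flip being independent of $(X,Y)$. We
write $\tilde D$ for the law of $(X,\tilde Y)$ and put $\kappa=1-2\rho$. The class
$\Hl$ consists of the functions $f(x)=w^Tx+b$ with $\|w\|_2\le W$ and
$b\in\mathbb{R}$, and $\|f\|^2=\|w\|_2^2+b^2$. In \cite{TH} the bound $W$ appears in
the definition of $\Hl$ but not in the proof of Theorem~1. We allow
$W\in(0,\infty]$ to cover both readings. Inside expectations, $f$ means $f(X)$.

\subsection{Background on the loss and on robustness}\label{sec:back}

For $\alpha\in(0,1)$, a classifier is judged by its clean weighted $0$-$1$ risk
\[
R_{D,\alpha}(f)=(1-\alpha)P(Y=1,\,f(X)\le0)+\alpha P(Y=-1,\,f(X)>0).
\]
For $\gamma>0$, it is trained with the loss $l=\lu$ given by
\[
l(t,1)=(1-\alpha)(1-t)^2,\qquad l(t,-1)=\frac{\alpha}{\gamma}(1+\gamma t)^2 .
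\]
Expanding the squares,
\begin{equation}\label{eq:quad}
l(t,y)=a_yt^2-2c_yt+l(0,y),
\end{equation}
where $a_1=c_1=1-\alpha$, $a_{-1}=\alpha\gamma$ and $c_{-1}=-\alpha$. For
$\lambda>0$, the regularized risk
\[
R^r_D(f)=E[l(f,Y)]+\lambda\|f\|^2
\]
is a strongly convex quadratic in $(w,b)$. Hence it has a unique minimizer $f^*$ on
the closed convex set $\Hl$. Likewise $R^r_{\tilde D}$ has a unique minimizer
$\tilde f^*$.

\begin{definition}[$(\alpha,\gamma,\rho)$-robustness \cite{TH}]
The pair $(\lu,\Hl)$ is $(\alpha,\gamma,\rho)$-robust if, for every $D$,
\begin{equation}\label{eq:robust}
R_{D,\alpha}(\tilde f^*)=R_{D,\alpha}(f^*).
\end{equation}
\end{definition}
Theorem~1 of \cite{TH} asserts \eqref{eq:robust} with no restriction on $D$,
$\alpha$, $\gamma$ or $\lambda$.

\section{Linear classifiers from $\lu$ need not be uniform noise robust}
\label{sec:neg}

The first example borrows its numbers from Examples~1 and~3 of \cite{TH}, which
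concern unrestricted classifiers. We make $X$ centred and independent of $Y$. The
optimal classifiers are then constants, and constants belong to $\Hl$.

\begin{example}\label{ex:const}
Let $X\sim Uniform(-1,1)$ be independent of $Y$, with $P(Y=1)=0.2$. Take
$\alpha=0.25$ and $\rho=0.3$, so that $P(\tilde Y=1)=0.38$. For all $\gamma$,
$\lambda$ and $W$,
\[
f^*\equiv\frac{-0.05}{0.15+0.2\gamma+\lambda}<0,\qquad
\tilde f^*\equiv\frac{0.13}{0.285+0.155\gamma+\lambda}>0 .
\]
Thus $R_{D,\alpha}(f^*)=0.15$ while $R_{D,\alpha}(\tilde f^*)=0.2$, and
\eqref{eq:robust} fails however $\gamma$ and $\lambda$ are tuned. See
Section~\ref{app:const} for the calculation.
\end{example}

The error in \cite[Section~A.1]{TH} lies in the expansion of the corrupted risk.
Conditioning on the flip gives
\begin{equation}\label{eq:true}
R^r_{\tilde D}(f)=(1-\rho)E[l(f,Y)]+\rho E[l(f,-Y)]+\lambda\|f\|^2 .
\end{equation}
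In \cite{TH} the label is flipped inside the squares, but not in the indicators
that select the weight and the margin. The function minimized there is therefore
\begin{equation}\label{eq:J}
J_\rho(f)=(1-\rho)E[l(f,Y)]+\rho E[l(-f,Y)]+\lambda\|f\|^2 .
\end{equation}
Passing from \eqref{eq:true} to \eqref{eq:J} uses $l(t,-y)=l(-t,y)$, that is,
$\frac{\alpha}{\gamma}(1+\gamma t)^2=(1-\alpha)(1+t)^2$ for all $t$. This holds
exactly when $\gamma=1$ and $\alpha=\frac12$.

The next example shows that every other choice of $(\alpha,\gamma)$ fails. It does
so on separable data and under arbitrarily little noise.

\begin{example}\label{ex:sep}
Let $(\alpha,\gamma)\ne(\frac12,1)$ and $\lambda>0$. Let $P(Y=1)=\alpha$ and
\[
X\,|\,Y=1\sim Uniform(0,2\gamma s),\qquad X\,|\,Y=-1\sim Uniform(-2s,0),
\]
where $s>0$ is small enough in terms of $\alpha,\gamma,\lambda$. Then
$R_{D,\alpha}(f^*)=0<R_{D,\alpha}(\tilde f^*)$ for every $W$ and every
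$\rho\in(0,\frac12)$. This is verified in Section~\ref{app:sep}.
\end{example}

Even the ordinary squared loss fails if the weight bound is too small.

\begin{example}\label{ex:bound}
Let $\alpha=\frac12$, $\gamma=1$ and $8\lambda W^2<1$. Let $P(Y=1)=\pi$, and let $T$
be a Gamma variable with mean $1$ and variance $v$, independent of $Y$. Put
\[
X=\pi T/W\ \text{ if }Y=1,\qquad X=-(1-\pi)T/W\ \text{ if }Y=-1 .
\]
If $\pi\ne\frac12$ is close enough to $\frac12$ and $v>0$ is small enough, then
$R_{D,\alpha}(f^*)=0<R_{D,\alpha}(\tilde f^*)$ for every $\rho\in(0,\frac12)$. This
is verified in Section~\ref{app:bound}.
\end{example}

\section{$(\lu,\Hl)$ is $(\alpha,\gamma,\rho)$ robust only for equal costs and
even margins}\label{sec:pos}

The calculation in \cite[Section~A.1]{TH} shows that, for $W=\infty$, the minimizer
of $J_\rho$ is $\kappa f^*$. This is true for all $\alpha$ and $\gamma$, and it does
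not depend on linearity. Section~\ref{app:scale} proves it by substituting
$\kappa f$ for $f$.

\begin{proposition}\label{prop:scale}
Let $\mathcal F$ be a class of square integrable classifiers that is closed under
multiplication by positive scalars. Let $\|\cdot\|:\mathcal F\to[0,\infty)$ satisfy
$\|tf\|=t\|f\|$ for $t>0$. Then, for all $\alpha\in(0,1)$, $\gamma>0$ and
$\lambda\ge0$, a classifier $f$ minimizes $R^r_D$ over $\mathcal F$ if and only if
$\kappa f$ minimizes $J_\rho$ over $\mathcal F$.
\end{proposition}

The proposition yields robustness when $J_\rho$ is the corrupted risk and the weight
bound is inactive. The examples exclude everything else, which gives the corrected
theorem. Its proof is in Section~\ref{app:main}.

\begin{theorem}\label{thm:main}
Fix $n\ge1$, $\alpha\in(0,1)$, $\gamma>0$, $\lambda>0$, $W\in(0,\infty]$ and
$\rho\in(0,\frac12)$. Then $(\lu,\Hl)$ is $(\alpha,\gamma,\rho)$-robust if and only if
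\[
\alpha=\tfrac12,\qquad\gamma=1\qquad\text{and}\qquad8\lambda W^2\ge1 .
\]
In that case $\tilde f^*=(1-2\rho)f^*$ for every $D$.
\end{theorem}

\begin{remark}
Manwani and Sastry \cite[Remark~2]{MS} suggested that the ordinary squared loss
should be robust over any family of classifiers. Proposition~\ref{prop:scale}
confirms this for families closed under positive scaling, such as kernel
classifiers, or networks with an unconstrained linear output layer and no penalty.
For the regularized risk, Example~\ref{ex:bound} shows that this closure hypothesis
cannot simply be dropped.
\end{remark}

\subsection{The classifier from a corrupted sample $\&$ its performance bound}

Lemma~2 and Theorem~2 of \cite{TH} are derived from the same expansion
\eqref{eq:J}. Write $R_{D,l}(f)=E[l(f,Y)]$, and let $\tilde g$ be the linear
minimizer of $R_{\tilde D,l}$. Let $\hat f_r$ minimize the regularized empirical
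risk on $m$ independent draws from $\tilde D$. Theorem~2 of \cite{TH} asserts that,
with probability at least $1-\delta$,
\begin{align}
R_{D,l}(\hat f_r)-\min_fR_{D,l}(f)\le{}&4L\mathfrak R
+2\sqrt{\frac{\log(1/\delta)}{2m}}+2\lambda W^2\nonumber\\
&+\frac{4\rho}{\kappa}E[(\tilde g-\kappa\hat f_r)(\eta-\alpha)].\label{eq:perf}
\end{align}
Here $\eta(x)=P(Y=1\,|\,X=x)$, the minimum is over the linear class, $\mathfrak R$
is the Rademacher complexity of that class, and $L$ is a Lipschitz constant of the
loss on the range of the classifiers. An unbounded intercept makes $\mathfrak R$
infinite and the bound empty. We therefore read \eqref{eq:perf} on the class
$\|f\|\le W$, a restriction that its proof uses.

\begin{example}\label{ex:perf}
In Example~\ref{ex:const} take $\gamma=0.4$, $\lambda=0.01$ and $W=1$, and fix
$\delta\in(0,1)$. As $m\to\infty$, the right side of \eqref{eq:perf} tends almost
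surely to a number below $-0.01$ (Section~\ref{app:perf}). The left side is
non-negative, so \eqref{eq:perf} fails with probability tending to one.
\end{example}

\section{Schemes that ignore $\rho$ cannot be both cost sensitive and robust}
\label{sec:imp}

One might hope to recover case~1 with another loss, or by re-sampling. The obstacle
is that a corrupted distribution is also a possible clean distribution. Call any map
$\mathcal A$ from distributions to classifiers a scheme. Let $D_p$ be the law under
which $X\sim Uniform(-1,1)$ is independent of $Y$ and $P(Y=1)=p$.

\begin{proposition}\label{prop:imp}
Let $\alpha\ne\frac12$ and $\rho\in(0,\frac12)$. Suppose that $\mathcal A(D_p)$
minimizes $R_{D_p,\alpha}$ for every $p\in(0,1)$. Then, for some $p$,
\[
R_{D_p,\alpha}(\mathcal A(\tilde D_p))>R_{D_p,\alpha}(\mathcal A(D_p)).
\]
\end{proposition}
The hypothesis only asks the scheme to choose the cheaper label when the features
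carry no information. The proof is in Section~\ref{app:imp}.

\section{Discussion}\label{sec:disc}

Theorem~1 of \cite{TH} holds only for the ordinary squared loss, with a weight bound
large enough never to affect the minimizer. There it follows from a scaling
identity. Restricting to linear classifiers does not make any other member of the
family $\lu$ robust.

Our negative results concern guarantees over all distributions. They do not
contradict the measurements on particular datasets reported in \cite{TH}. If $\rho$
is known, the unbiased loss
$\kappa^{-1}[(1-\rho)l(t,y)-\rho\,l(t,-y)]$ of Natarajan et al.\ \cite{NDRT} has
corrupted risk equal to the clean risk of $l$, and so recovers $f^*$ for all
$\alpha$, $\gamma$ and $W$. If $\rho$ is unknown and the costs differ,
Proposition~\ref{prop:imp} shows that some assumption on $D$ is needed, such as
those under which \cite{MROW} estimates the noise rate.

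\newpage
\appendix
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:scale}}\label{app:scale}
\begin{proof}
Put $K=E[l(0,Y)]$. By \eqref{eq:quad} and \eqref{eq:J},
\[
J_\rho(f)-K=E[a_Yf^2]-2\kappa E[c_Yf]+\lambda\|f\|^2,
\]
and $R^r_D(f)-K$ is the same expression with $\kappa$ replaced by $1$. Hence
\[
J_\rho(\kappa f)-K=\kappa^2\bigl(R^r_D(f)-K\bigr).
\]
Since $\kappa>0$, the map $f\mapsto\kappa f$ is a bijection of $\mathcal F$, and so
it matches the minimizers. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\emph{Sufficiency.} Here $l(t,y)=\frac12(t-y)^2$, so $l(t,-y)=l(-t,y)$ and
$R^r_{\tilde D}=J_\rho$. Let $g$ minimize $R^r_D$ over all affine functions. By
Proposition~\ref{prop:scale}, $\kappa g$ minimizes $R^r_{\tilde D}$ over them. The
two have the same sign everywhere, which settles $W=\infty$.

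For finite $W$ it remains to see that $g$ and $\kappa g$ lie in $\Hl$. The function
\[
t\mapsto R^r_D(tg)=t^2\bigl(\tfrac12E[g^2]+\lambda\|g\|^2\bigr)-tE[Yg]+\tfrac12
\]
is smallest at $t=1$. Therefore
\[
2\lambda\|g\|^2=E[Yg-g^2]=\tfrac14-E[(g-Y/2)^2]\le\tfrac14,
\]
and so $\|\kappa g\|^2\le\|g\|^2\le1/(8\lambda)\le W^2$. Thus $f^*=g$ and
$\tilde f^*=\kappa g$.

\emph{Necessity.} If one of the three conditions fails, Example~\ref{ex:sep} or
Example~\ref{ex:bound} violates \eqref{eq:robust} with $n=1$. For $n>1$, append zero
coordinates to $X$. The penalty forces the additional weights to vanish, so both
minimizers are unchanged. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:imp}}\label{app:imp}
\begin{proof}
We have $\tilde D_p=D_{\tilde p}$ with $\tilde p=\kappa p+\rho$. Put
$\tau=(\alpha-\rho)/\kappa$. Then $\tilde p-\alpha=\kappa(p-\tau)$ and
$\tau-\alpha=\rho(2\alpha-1)/\kappa\ne0$. Choose $p\in(0,1)$ strictly between
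$\alpha$ and $\tau$, so that $p-\alpha$ and $\tilde p-\alpha$ have opposite signs.
For every $q\in(0,1)$ and every $f$,
\[
R_{D_q,\alpha}(f)=(1-\alpha)q+(\alpha-q)P(f(X)>0).
\]
Hence $P(f(X)>0)$ equals $0$ for one of $\mathcal A(D_p)$,
$\mathcal A(D_{\tilde p})$ and $1$ for the other. Their risks under $D_p$ differ by
$|\alpha-p|>0$, and $\mathcal A(D_p)$ is the optimal one. \qed
\end{proof}

\section{Details of the counter-examples}

All the examples have $n=1$. Put $A_k=E[a_YX^k]$ and $C_k=E[c_YX^k]$. By
\eqref{eq:quad}, $R^r_D(wx+b)$ equals a constant plus
\begin{equation}\label{eq:wb}
(A_2+\lambda)w^2+2A_1wb+(A_0+\lambda)b^2-2C_1w-2C_0b .
\end{equation}
The same formula holds for $\tilde D$, with the moments
\begin{equation}\label{eq:mom}
\tilde A_k=(1-\rho)A_k+\rho E[a_{-Y}X^k],\qquad
\tilde C_k=(1-\rho)C_k+\rho E[c_{-Y}X^k].
\end{equation}
Examples~\ref{ex:sep} and~\ref{ex:bound} satisfy the hypothesis of the next lemma.

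\begin{lemma}\label{lem:zero}
Suppose that $XY>0$ almost surely, and that $X$ has positive mass in both
$(-\varepsilon,0)$ and $(0,\varepsilon)$ for every $\varepsilon>0$. Then
$R_{D,\alpha}(wx+b)=0$ if and only if $b=0$ and $w>0$. Moreover, if
$R_{D,\alpha}(\tilde f^*)=0$, then the slope $\tilde w$ of $\tilde f^*$ satisfies
$\tilde w\tilde A_1=\tilde C_0$.
\end{lemma}
\begin{proof}
If $b\ne0$, then $wx+b$ has constant sign near $0$, where both classes have positive
mass. If $b=0$ and $w\le0$, the whole positive class is misclassified. If $b=0$ and
$w>0$, there is no error. For the last claim, the intercept is unconstrained, so the
$b$-derivative of the corrupted form of \eqref{eq:wb} vanishes at the minimizer
$(\tilde w,0)$. \qed
\end{proof}

\subsection{Details of Example~\ref{ex:const}}\label{app:const}
Under $D_p$, independence and $E[X]=0$ give $A_1=C_1=0$. So \eqref{eq:wb} is
minimized at $w=0$ and
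\begin{equation}\label{eq:b}
b=\frac{C_0}{A_0+\lambda}=\frac{p-\alpha}{(1-\alpha)p+\alpha\gamma(1-p)+\lambda}.
\end{equation}
This classifier lies in $\Hl$ for every $W$. Taking $p=0.2$ and $p=0.38$ gives $f^*$
and $\tilde f^*$. The first always predicts $-1$, at clean cost
$0.75\times0.2=0.15$. The second always predicts $+1$, at clean cost
$0.25\times0.8=0.2$.

\subsection{Details of Example~\ref{ex:sep}}\label{app:sep}
The positive and negative classes have probabilities $\alpha$ and $1-\alpha$, and
means $\gamma s$ and $-s$. Hence
\begin{align*}
C_0&=\alpha(1-\alpha)-(1-\alpha)\alpha=0,\\
A_1&=\alpha(1-\alpha)\gamma s-(1-\alpha)\alpha\gamma s=0,\\
C_1&=\alpha(1-\alpha)(\gamma+1)s>0 .
\end{align*}
By \eqref{eq:wb}, $f^*$ has intercept $0$ and slope
$\min\{W,\,C_1/(A_2+\lambda)\}>0$. So $R_{D,\alpha}(f^*)=0$.

Put $\Delta=\alpha^2\gamma^2-(1-\alpha)^2$. By \eqref{eq:mom},
\[
\tilde A_1=\rho s\Delta,\qquad
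\tilde C_0=\rho\bigl((1-\alpha)^2-\alpha^2\bigr)=\rho(1-2\alpha).
\]
Suppose that $R_{D,\alpha}(\tilde f^*)=0$. Lemma~\ref{lem:zero} gives $\tilde w>0$ and
\begin{equation}\label{eq:contra}
\tilde w\,s\,\Delta=1-2\alpha .
\end{equation}
If $\alpha=\frac12$, then $\gamma\ne1$ and $\Delta=(\gamma^2-1)/4\ne0$, so
\eqref{eq:contra} is impossible for every $s>0$. If $\alpha\ne\frac12$, we use
$l\ge0$ to get
\[
\lambda\tilde w^2\le R^r_{\tilde D}(\tilde f^*)\le R^r_{\tilde D}(0)\le1+1/\gamma .
\]
So \eqref{eq:contra} is impossible once
$s|\Delta|\sqrt{(1+1/\gamma)/\lambda}<|1-2\alpha|$. This condition on $s$ involves
neither $\rho$ nor $W$.

\subsection{Details of Example~\ref{ex:bound}}\label{app:bound}
Now $a_y=\frac12$ and $c_y=y/2$, so $\tilde A_k=A_k$ and $\tilde C_k=\kappa C_k$. Put
$U=WX$. Since $E[U]=\pi^2-(1-\pi)^2=2\pi-1=E[Y]$ and $\pi\ne\frac12$,
\begin{equation}\label{eq:first}
WA_1=C_0\ne0 .
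\end{equation}
Next let $G=C_1-W(A_2+\lambda)$. Then
\begin{align*}
2WG&=E|U|-E[U^2]-2\lambda W^2\\
&=\pi^2+(1-\pi)^2-(1+v)\bigl(\pi^3+(1-\pi)^3\bigr)-2\lambda W^2 .
\end{align*}
As $(\pi,v)\to(\frac12,0)$ this tends to $\frac14-2\lambda W^2>0$. Fix
$\pi\ne\frac12$ and $v>0$ for which $G>0$.

At $(w,b)=(W,0)$, the gradient of \eqref{eq:wb} is $(-2G,0)$, by \eqref{eq:first}.
By convexity this point is the minimizer subject to $|w|\le W$. So
$R_{D,\alpha}(f^*)=0$.

Suppose that $R_{D,\alpha}(\tilde f^*)=0$. By Lemma~\ref{lem:zero} the intercept of
$\tilde f^*$ is $0$ and $\tilde wA_1=\kappa C_0$. Then \eqref{eq:first} gives
$\tilde w=\kappa W$, an interior point of $[-W,W]$. The $w$-derivative of the
corrupted risk must therefore vanish at $(\kappa W,0)$. But it equals
$-2\kappa G\ne0$, a contradiction.

\subsection{Details of Example~\ref{ex:perf}}\label{app:perf}
Since $\tilde A_0,\tilde A_2>0$, formula \eqref{eq:b} also applies with $\lambda=0$.
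With $p=0.38$ it gives $\tilde g\equiv0.13/0.347$, and for $\lambda=0.01$ it gives
$\tilde f^*\equiv0.13/0.357$. Both lie in the interior of the ball $\|f\|\le1$.

By the strong law of large numbers, the coefficients of the regularized empirical
risk converge almost surely to those of the positive definite quadratic
$R^r_{\tilde D}$. Its unconstrained minimizer thus converges to $\tilde f^*$ and
eventually lies in the ball. Hence $\hat f_r\to\tilde f^*$ almost surely.

As $\|(X,1)\|_2\le\sqrt2$, the constant $L$ does not depend on $m$, and the
Cauchy--Schwarz inequality gives $\mathfrak R\le\sqrt{2/m}$. Finally,
$\eta-\alpha\equiv-0.05$, $\kappa=0.4$ and $4\rho/\kappa=3$. The right side of
\eqref{eq:perf} therefore tends to
\[
0.02-0.15\left(\frac{0.13}{0.347}-0.4\cdot\frac{0.13}{0.357}\right)<-0.01 .
\]

\end{document}
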